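# The Exact Hidden Size for Universal Approximation by Neural Controlled Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neural controlled differential equations are universal approximators on irregular time series. However, the theorem which says so lets the hidden state grow, with no stated bound, as the tolerance shrinks. Here we determine how many hidden channels are needed, in the setting of that theorem. For scalar functions of $v$-channel series with at most $n+1\ge4$ irregularly spaced observations, a fixed number $w$ of hidden channels gives uniform universal approximation if and only if $w\ge(v+1)(n-2)+1$. On a fixed grid the threshold is $v(n-2)+1$. Both thresholds are smaller than the dimension of the input. For series of unbounded length no fixed size is universal, and we find the worst-case error over Lipschitz targets: it has order $w^{-3}$, with a leading constant that we identify. The main tool is a simulation theorem for equations that depend nonlinearly on derivatives of the control.

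## 1 Introduction

A recurrent model reads its input once, and whatever it needs later must be kept in its hidden state. The size of this state is therefore a basic measure of what the model can express.

The question is delicate for models that run in continuous time. Their input is an interpolation of the data, and its knots may move from one sample to the next.

### 1.1 Neural controlled differential equations

Kidger, Morrill, Foster and Lyons [1] introduced the neural controlled differential equation (Neural CDE), in which a hidden state $z_t\in\mathbb R^w$ is driven by the natural cubic spline through the data. Their main theorem [1, Theorem B.14] says that linear functions of the terminal state approximate arbitrary continuous functions of the time series.

That theorem takes a union over all $w$. Its proof stores a truncated signature in the hidden state, which takes $\sum_{i\le N}(v+1)^i$ channels for a depth $N$ depending on the target and the tolerance. It does not say whether a fixed $w$ can suffice, or what accuracy a given $w$ allows.

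### 1.2 Contributions

We answer both questions, keeping the model, the linear readout, the topology and the hypothesis on the data of [1].

First, we find the least universal hidden size for series of any given maximal length, both for irregular sampling and for a fixed grid. Second, on the whole class considered in [1], we give an explicit error bound in terms of $w$, and show that it is asymptotically sharp for Lipschitz targets, constant included.

Both results rest on a third, which shows that a Neural CDE can use derivatives of its control nonlinearly without spending channels on them.

## 2 Background

We write $|\cdot|$ for the maximum norm on Euclidean space and $\|\cdot\|$ for the uniform norm on paths. Subscripts on paths denote evaluation.

A time series is a list $((t_0,x_0),\dots,(t_n,x_n))$ with $n\ge2$, $x_i\in\mathbb R^v$ and $0=t_0<\dots<t_n=1$. As in [1] it is identified with its natural cubic spline $X\colon[0,1]\to\mathbb R^v$. This is the $C^2$ path that is cubic between knots and satisfies $X_{t_i}=x_i$ and $X''_0=X''_1=0$.

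Fix $C>0$. The hypothesis of [1, Theorem B.14] is

$$\max_i|x_i|<C\min_i(t_{i+1}-t_i)^3.\tag{1}$$

Any family with bounded values and gaps bounded below satisfies (1) for some $C$. A time interval of length $T$ reduces to $[0,1]$ on replacing $C$ by $CT^3$. We consider three classes of splines:

- $K$, from all series satisfying (1);
- $K_n$, from those with at most $n+1$ observations;
- $K_\pi$, from those observed on a given grid $\pi=(t_0,\dots,t_n)$.

A Neural CDE with $w$ hidden channels is the map $X\mapsto\ell(z_1)$, where

$$z_t=\zeta(X_0)+\int_0^tf(z_s)\,\mathrm d(X_s,s).\tag{2}$$

Here $\ell\colon\mathbb R^w\to\mathbb R^u$ is linear. The maps $\zeta\colon\mathbb R^v\to\mathbb R^w$ and $f\colon\mathbb R^w\to\mathbb R^{w\times(v+1)}$ are feedforward networks of any size, with a fixed Lipschitz non-polynomial activation such as ReLU or tanh.

The uniform closure $\overline K$ is compact, and every Neural CDE is continuous on it. The functions that can be uniformly approximated are therefore at most those in $C(\overline K;\mathbb R^u)$, and these are the targets treated by the proof in [1]. For such an $F$ and for $\mathcal K\subseteq K$, let

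$$\operatorname{err}_w(F;\mathcal K)=\inf_{f,\zeta,\ell}\ \sup_{X\in\mathcal K}|F(X)-\ell(z_1)|.$$

This is nonincreasing in $w$, as channels may be left idle. We call $w$ *universal on $\mathcal K$* if $\operatorname{err}_w(F;\mathcal K)=0$ for every scalar $F$. In this notation the theorem of [1] is that $\operatorname{err}_w(F;K)\to0$ as $w\to\infty$.

## 3 Results

### 3.1 Universal approximation at fixed hidden size

**Theorem (Informal).** *The least universal number of hidden channels is as follows, whatever the constant $C$, the grid $\pi$ and the activation.*

| Data | Free parameters | Least $w$, $n=2$ | Least $w$, $n\ge3$ |
|---|---|---|---|
| Fixed grid, $K_\pi$ | $v(n+1)$ | $v+1$ | $v(n-2)+1$ |
| Irregular, $K_n$ | $v(n+1)+n-1$ | $v+1$ | $(v+1)(n-2)+1$ |

*With fewer channels, some target bounded by one has error at least $1/4$.*

The formal statement is Theorem D.3, proved in Appendices C and D.

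For $n\ge3$ the irregular threshold lies exactly $3v$ below the number of free parameters. It therefore cannot be reached by storing the series and then applying a function to it. Our model instead reads three derivatives of the current cubic piece from the control, records only the earlier pieces, and accumulates its answer as it goes.

The main difficulty is that the knots are unknown and may be arbitrarily faint, whilst the dynamics must be continuous and have no spare channel.

### 3.2 Series of unbounded length

**Theorem (Informal).** *On $K$, the worst-case error of Neural CDEs with $w$ hidden channels over $1$-Lipschitz scalar targets is $(1+o(1))\,C(v/w)^3$ as $w\to\infty$.*

Theorem E.2 gives non-asymptotic bounds on both sides. Its upper bound holds for every continuous vector-valued target, and so contains [1, Theorem B.14].

### 3.3 Comparison to ODEs that use derivatives of the data

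Equation (2) is autonomous, is affine in $X'$, and involves no higher derivative. These restrictions turn out to cost very little.

**Theorem (Informal).** *Let $y_t\in\mathbb R^m$ solve an ODE depending nonlinearly on $t$ and on finitely many derivatives of $X$, whose size and variation are bounded. Then the integral of any scalar Lipschitz function of these quantities is uniformly approximable by Neural CDEs with $m+1$ hidden channels.*

See Theorem B.2. The idea is to add a small linear combination of derivatives to a channel that is already in use, apply a vector field, and subtract the combination again. The one extra channel holds both the time and, at a much smaller scale, the output.

## 4 Related work

The closest work is [1]; see also [2]. Besides universality, it shows that an ODE depending nonlinearly on $X$ itself is represented exactly by a CDE with $v+1$ further channels [1, Theorem C.1].

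Universality has since been extended to linear and structured linear CDEs [3, 4], causal and generative models [5], other embeddings of the data [6], non-compact path spaces [7, 8] and path-dependent dynamics [9]. In these results the state or feature dimension may grow with the accuracy. A width lower bound for diagonal state space models is given in [5]. The papers [10, 11] study errors due to sampling and to approximating a given vector field.

In discrete time, [12] obtain finite-width guarantees by encoding the input in a linear recurrence and decoding it with a network, and [13] bound the width of recurrent networks whose depth is unrestricted. We know of no earlier determination of the minimal hidden size for uniform approximation by Neural CDEs, or of the sharp error at a given size.

Several of our ingredients have a history.

- Simulation by fast oscillation is classical in control theory [14]. Borrowing an occupied register and restoring it comes from register programs and catalytic computation [15, 16].
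- Lemma C.4 is a continuous counterpart of online piecewise linear segmentation [17]. Differentiating a functional along continuations of the observed past is in the spirit of [18].
- The lower bounds combine the index problem of one-way communication [19] with the use of antipodal theorems for nonlinear widths [20]. Obstructions from interior extrema are familiar for narrow networks and Neural ODEs [21, 22].
- Lemma E.1 is the classical Euler spline comparison from the theory of $n$-widths [23].

## 5 Discussion

### 5.1 Considerations

**The cost of irregularity.** For $n\ge3$, irregular sampling needs exactly $n-2$ more channels than a fixed grid, independently of $v$.

**Other vector fields.** The lower bounds hold for every Lipschitz $f$ and continuous $\zeta$, so a different architecture for these maps cannot improve them.

### 5.2 Limitations

**Vector outputs.** If $m+1$ is the scalar threshold, then with $u$ outputs we show only that the threshold lies between $m+1$ and $m+u$.

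**Size of the vector field.** We count hidden channels, not parameters. The constructions use rapidly varying vector fields and large readout weights, and we make no claim that they are easy to train or to integrate numerically.

**Interpolation.** The thresholds are for natural cubic splines. The proof uses both natural boundary conditions.

## 6 Conclusion

We have replaced the unbounded hidden size in the universal approximation theorem for Neural CDEs by an exact threshold when the length of the series is bounded, and by an asymptotically exact error when it is not.

---

# Supplementary material

Appendix A collects preliminaries. Appendix B proves the simulation theorem. Appendix C constructs universal models of fixed hidden size, and Appendix D shows that this size is minimal. Appendix E treats series of unbounded length.

## A Preliminaries

We use the following standard facts.

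- Networks with one hidden layer and a continuous non-polynomial activation approximate every continuous function uniformly on compact sets [24, Theorem 3.1].
- For Lipschitz $f$ and continuous $\zeta$, equation (2) has a unique solution, which depends continuously on $X\in C^1$. Its flow from time $s$ to time $1$ is a homeomorphism of $\mathbb R^w$, and depends on $X$ only through $X'|_{[s,1]}$.
- The Borsuk–Ulam theorem [25, Section 2.1], in two forms. Let $\mathbb S$ be a sphere centred at $0$ for some norm on $\mathbb R^m$. A continuous odd map $\mathbb S\to\mathbb R^m\setminus\{0\}$ is not homotopic in $\mathbb R^m\setminus\{0\}$ to a constant. A continuous map $\mathbb S\to\mathbb R^w$ with $w<m$ takes equal values at some antipodal pair.

The third derivative of a spline is taken to be right-continuous, and left-continuous at $1$.

**Lemma A.1.** *For $X\in K$, each of $X,X',X'',X'''$ is bounded by $24C$. Consequently $\overline K$ is compact in $C^2$, and the uniform and $C^2$ topologies agree on it.*

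*Proof.* Let $\mu\le1/2$ be the least gap and let $M_i=X''_{t_i}$. The spline equations are $M_0=M_n=0$ and

$$\lambda_iM_{i-1}+2M_i+(1-\lambda_i)M_{i+1}=6\,x[t_{i-1},t_i,t_{i+1}],\qquad\lambda_i=\frac{t_i-t_{i-1}}{t_{i+1}-t_{i-1}}.$$

By (1), the divided difference on the right has norm at most $2C\mu$. Taking an index and coordinate at which $|M_i|$ is largest gives $\max_i|M_i|\le12C\mu$. Thus $\|X'''\|\le24C$ and $\|X''\|\le6C$. Since $|X_0|,|X_1|\le C/8$, we get $\|X'\|\le7C$ and $\|X\|\le8C$. The last assertion follows from the Arzelà–Ascoli theorem. ∎

**Lemma A.2.** *Let $S$ be a set and let $\varepsilon,\delta>0$. Let $\Phi\colon S\to\mathbb R^d$ be bounded and let $\Gamma\colon S\to\mathbb R^{d'}$. Suppose that $|\Gamma(s)-\Gamma(\tilde s)|\le2\varepsilon$ whenever $|\Phi(s)-\Phi(\tilde s)|\le\delta$. Then there is a smooth compactly supported $\widehat\Gamma$ with $|\widehat\Gamma\circ\Phi-\Gamma|\le\varepsilon$ on $S$.*

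*Proof.* Cover $\overline{\Phi(S)}$ by finitely many open balls $U_i$ of diameter $\delta$, each meeting $\Phi(S)$. On $\Phi^{-1}(U_i)$ every coordinate of $\Gamma$ varies by at most $2\varepsilon$, so $\Gamma$ is within $\varepsilon$ of a constant $\Gamma_i$ there. Take $\widehat\Gamma=\sum_i\varphi_i\Gamma_i$, where the $\varphi_i\ge0$ are smooth, supported in $U_i$, and sum to one on $\overline{\Phi(S)}$. ∎

## B Simulating ODEs that use derivatives of the data

**Definition B.1 (Jet system).** Let $\nu,m,u\ge1$. Let $\mathcal X$ be a set of $C^{\nu-1}$ paths $[0,1]\to\mathbb R^v$ with $X^{(\nu-1)}$ absolutely continuous. Suppose that the *jet* $J=(X',\dots,X^{(\nu)})$ has a right-continuous version, and that $|X_0|$, $\|J\|$ and the total variation of $J$ are bounded by a constant $B$ over $\mathcal X$.

A *jet system* on $\mathcal X$ of order $\nu$ and *memory* $m$ is an equation

$$\dot y_t=h(t,y_t,J_t),\qquad y_0=\alpha(X_0)\in\mathbb R^m,$$

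with $\alpha$ continuous and $h$ locally Lipschitz, whose solutions exist on $[0,1]$ and are bounded uniformly over $\mathcal X$. An *output* of the system is a map

$$X\mapsto\int_0^1G(t,y_t,J_t)\,\mathrm dt\in\mathbb R^u$$

with $G$ locally Lipschitz.

By Lemma A.1, order one is available on $K$. Order three is available on $K_n$ and $K_\pi$, where $X'''$ is a bounded step function with at most $n$ steps.

**Theorem B.2.** *Every $\mathbb R^u$-valued output of a jet system of memory $m$ is a uniform limit on $\mathcal X$ of Neural CDEs with $m+u$ hidden channels.*

*Proof.* Put $H=(h,G)$ and $\xi=(y,o)$, where $o_t=\int_0^tG(s,y_s,J_s)\,\mathrm ds$. Let $\rho$ bound $|y_t|$ over $\mathcal X$, and let $L$ be a Lipschitz constant of $H$ on

$$Q=[0,1]\times\{|y|\le\rho+2\}\times\{|J|\le B\}.$$

Let $e$ be the first basis vector of $\mathbb R^m$, also regarded as a vector in $\mathbb R^{m+u}$. Fix $\eta>0$ such that $\eta B\le1$ and $(2+LB)\exp(L)\,\eta<1$.

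**Writing the field as a sum of translates.** Choose a polynomial $P$ with $|P-H|\le\eta$ on $Q$. We claim that there is a finite decomposition

$$P(t,y,J)=\sum_lW_l\big(t,\,y+(c_l\cdot J)e\big),\qquad\|c_l\|_{\ell^1}\le\eta,\tag{3}$$

with polynomials $W_l$.

Indeed, consider a linear functional that annihilates $(y^1+c\cdot J)^d$ for all $c$ near zero. Comparing coefficients in $c$ shows that it annihilates every monomial of degree $d$ in $(y^1,J)$. These monomials therefore lie in the span of such powers. Multiplying by monomials in $t,y^2,\dots,y^m$ proves the claim.

Multiply each $W_l$ by a smooth cutoff equal to one on $\{|y|\le\rho+3\}$. The $W_l$ are now bounded and Lipschitz. The right side of (3), which we call $\overline H$, is unchanged on $Q$.

**Producing the translations.** Choose a smooth $1$-periodic $\gamma\colon\mathbb R\to(\mathbb R^v)^\nu$ with $\|\gamma(t)\|_{\ell^1}\le\eta$, which vanishes near $0$ and, for each $l$, equals $c_l$ on some open interval $I_l\subset(0,1)$. Choose smooth $1$-periodic functions $\beta_l\ge0$ of mean one, supported in $I_l+\mathbb Z$.

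For an integer $N\ge1$ write $\gamma(Nt)=(\gamma_1(t),\dots,\gamma_\nu(t))$, and set $\phi=\sum_{i=1}^\nu(-1)^{i-1}\gamma_i^{(i)}$. Let $\xi^N=(y^N,o^N)$ solve the time-dependent CDE

$$\mathrm d\xi^N_t=e\,\big(\phi(t)\cdot\mathrm dX_t\big)+\sum_l\beta_l(Nt)\,W_l(t,y^N_t)\,\mathrm dt,\qquad\xi^N_0=\xi_0.\tag{4}$$

Put $\sigma_t=\int_0^t\phi\cdot\mathrm dX$. Suppose that $\gamma$ is constant near $Nt$. Then all derivatives of the $\gamma_i$ vanish at $0$ and at $t$, so we may integrate the $i$-th term by parts $i-1$ times without boundary terms. One further integration by parts gives

$$\sigma_t=\sum_i\int_0^t\gamma_i'(s)\cdot X^{(i)}_s\,\mathrm ds=\gamma(Nt)\cdot J_t+R_t,\qquad R_t=-\int_{(0,t]}\gamma(Ns)\cdot\mathrm dJ_s.\tag{5}$$

The last formula defines $R_t$ for every $t$. Both the uniform norm and the total variation of $R$ are at most $\eta B$, whatever $N$ is.

Let $\tilde\xi=(\tilde y,\tilde o)=\xi^N-\sigma e$, and note that $\tilde o=o^N$. Equation (5) applies wherever some $\beta_l(Nt)$ is nonzero, so

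$$\frac{\mathrm d\tilde\xi_t}{\mathrm dt}=\sum_l\beta_l(Nt)\,U_l(t),\qquad U_l(t)=W_l\big(t,\,\tilde y_t+(R_t+c_l\cdot J_t)e\big).$$

**Averaging.** The path $\tilde\xi$ is Lipschitz uniformly in $N$ and $X$. Hence the $U_l$ have uniform norm and total variation bounded uniformly in $N$ and $X$. As $|\int_0^t(\beta_l(Ns)-1)\,\mathrm ds|\le1/N$, integration by parts gives

$$\tilde\xi_t=\xi_0+\int_0^t\overline H(s,\tilde y_s+R_se,J_s)\,\mathrm ds+O(1/N),$$

uniformly in $t$ and $X$. Fix $N$ so that the last term is at most $\eta$.

Until $|\tilde\xi-\xi|$ first reaches one, the argument of $\overline H$ lies in $Q$, and so

$$|\tilde\xi_t-\xi_t|\le(2+LB)\eta+L\int_0^t|\tilde\xi_s-\xi_s|\,\mathrm ds.$$

By Grönwall's inequality and the choice of $\eta$, the value one is never reached, and

$$|o^N_1-o_1|\le(2+LB)\exp(L)\,\eta.$$

Since $L$ and $B$ do not depend on $\eta$, this error can be made arbitrarily small.

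**Removing explicit time.** With $\eta$ and $N$ fixed, equation (4) has the form

$$\mathrm dy^N=A(t,y^N)\,\mathrm d(X_t,t),\qquad\mathrm do^N=b(t,y^N)\,\mathrm dt,$$

with $A$ and $b$ bounded and Lipschitz. Extend them to $t\in\mathbb R$ by projecting $t$ onto $[0,1]$. For $\delta>0$ consider the autonomous CDE in the $m+u$ variables $(\hat y,\tau,\hat o^2,\dots,\hat o^u)$ given by

$$\mathrm d\hat y=A(\tau+1,\hat y)\,\mathrm d(X_t,t),\qquad\mathrm d\tau=\big(1+\delta\,b^1(\tau+1,\hat y)\big)\mathrm dt,\qquad\mathrm d\hat o^j=b^j(\tau+1,\hat y)\,\mathrm dt,$$

started from $(\alpha(X_0),-1,0,\dots,0)$. Then $|\tau_t+1-t|\le\delta\|b\|$, so Grönwall's inequality gives $\|\hat y-y^N\|=O(\delta)$ uniformly on $\mathcal X$. Moreover

$$\tau_1/\delta=\int_0^1b^1(\tau_t+1,\hat y_t)\,\mathrm dt.$$

Thus the linear readout $(\tau_1/\delta,\hat o^2_1,\dots,\hat o^u_1)$ equals $o^N_1+O(\delta)$. Fix $\delta$ small, and with it the readout.

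**Passing to networks.** The solutions of the last CDE stay in a fixed ball. Approximate its vector field by a network on the ball of radius larger by one, and its initial map by a network on $\{|x|\le B\}$. The stopping and Grönwall argument used above needs only the Lipschitz constant of the field being approximated. It shows that the terminal states converge uniformly on $\mathcal X$ as the network errors tend to zero. ∎

## C Universal approximation at fixed hidden size

In Appendices C and D, $\mathcal K$ is either $K_n$ or $K_\pi$, and

$$m=m(\mathcal K)=\begin{cases}v&n=2,\\ v(n-2)&n\ge3,\ \mathcal K=K_\pi,\\ (v+1)(n-2)&n\ge3,\ \mathcal K=K_n.\end{cases}$$

For each $X\in\mathcal K$ fix a list of exactly $n+1$ knots. For $K_\pi$ this is $\pi$. For $K_n$ we insert redundant knots if necessary, which leaves $X$, and hence the bounds of Lemma A.1, unchanged. Constants in $O(\cdot)$ depend only on $C,v,n$ and, where relevant, $\pi$.

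Define

$$g_t=tX'''_t-X''_t,\qquad q_t=X''_t+(1-t)X'''_t,\qquad Y_t=\int_0^tg_s\,\mathrm ds=tX''_t-2X'_t+2X'_0.$$

Both $g$ and $q$ are bounded, are constant between knots, and are polynomials in $(t,J_t)$, where $J=(X',X'',X''')$. The natural boundary conditions give

$$g=0\ \text{ on }[0,t_1),\qquad q=0\ \text{ on }[t_{n-1},1].\tag{6}$$

The proof has two parts. We first record the polygonal path $Y$ up to the last interior knot. We then express the target as an integral against $q$, so that no record is needed after that knot.

The next lemma explains why it is enough to record $Y$.

**Lemma C.1.** *Let $D\in C^2([0,1];\mathbb R^v)$ and $Z_s=sD''_s-2D'_s+2D'_0$. For every $t\in[0,1]$,*

$$\sup_{[0,t]}|D|\le|D_0|+|D'_t|+|D''_t|+2\sup_{[0,t]}|Z|.$$

*Proof.* Assume $t>0$, and put $E=D'-D'_0$ and $\bar Z=\sup_{[0,t]}|Z|$. Then $(E_s/s^2)'=Z_s/s^3$. Integrating over $[s,t]$ gives $|E_s|\le|E_t|+\bar Z/2$. Also $2E_t=tD''_t-Z_t$, so $|E_s|\le|D''_t|/2+\bar Z$ on $[0,t]$. Now integrate $D'_s=D'_t+E_s-E_t$. ∎

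**Definition C.2.** Let $S=\{(t,X):X\in\mathcal K,\ 0\le t<t_{n-1}\}$. For a jet system of order three, the *reading* at $(t,X)\in S$ is $(t,y_t,J_t)$. The system *records $\mathcal K$ to accuracy $\varepsilon$* if there is $\delta>0$ such that

$$|X_0-\tilde X_0|\le\varepsilon\qquad\text{and}\qquad\sup_{[0,t]}|Y-\tilde Y|\le\varepsilon$$

whenever $(t,X),(\tilde t,\tilde X)\in S$ have readings within $\delta$ of each other.

**Lemma C.3.** *If $n=2$ or $\mathcal K=K_\pi$, then some jet system of memory $m$ records $\mathcal K$ to every accuracy.*

*Proof.* Keep $X_0$ in $v$ constant channels. If $n=2$ then $Y=0$ on $[0,t]$ and $\tilde Y=0$ on $[0,\tilde t]$ by (6), and nothing more is needed.

Otherwise, for $1\le i\le n-3$ choose a smooth $\beta_i$ of integral one supported in $(t_i,t_{i+1})$, and add $v$ channels $y^i_t=\int_0^t\beta_i(s)g_s\,\mathrm ds$. The memory is $v(n-2)$. For $r\le t<t_{n-1}$ with $r\in[t_i,t_{i+1})$,

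$$g_r=\begin{cases}0&i=0,\\ y^i_t+g_t\int_t^1\beta_i&1\le i\le n-3,\\ g_t&i=n-2.\end{cases}$$

So readings within $\delta$ give $|g-\tilde g|=O(\delta)$ on $[0,\min(t,\tilde t)]$. As $|t-\tilde t|\le\delta$, it follows that $\sup_{[0,t]}|Y-\tilde Y|=O(\delta)$. ∎

For moving knots we send $n-2$ markers along the graph of $Y$. A marker stops when the graph leaves the line joining it to the preceding marker. At a faint corner a marker may slow down without stopping, and we must check that a corner never uses up more than one marker.

**Lemma C.4.** *Let $n\ge3$ and $\varepsilon>0$. Some jet system of memory $(v+1)(n-2)$ records $K_n$ to accuracy $\varepsilon$.*

*Proof.* Put $k=n-2$ and fix $\eta\in(0,1)$. Let $\chi\colon\mathbb R\to[0,1]$ be Lipschitz, equal to one on $(-\infty,1]$ and to zero on $[2,\infty)$.

The memory consists of $X_0$, scalars $s_1,\dots,s_k$, and vectors $p_2,\dots,p_k\in\mathbb R^v$. This is $(v+1)k$ channels. We set $p_1=0$, which is not stored, and call $(s_i,p_i)$ the $i$-th marker. The markers start at zero and obey

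$$\dot s_i=\theta_i\quad(1\le i\le k),\qquad\dot p_i=\theta_i\,g_t\quad(2\le i\le k),$$

where

$$\theta_1=\chi\Big(\frac{t-s_1}\eta\Big)\chi\Big(\frac{2|g_t|}\eta\Big),$$

and, for $i\ge2$,

$$\theta_i=\chi\Big(\frac{t-s_i}\eta\Big)\chi\Big(\frac{|D_i|}\eta\Big),\qquad D_i=p_i-p_{i-1}-(s_i-s_{i-1})g_t.$$

The field is locally Lipschitz and the velocities are bounded, so this is a jet system. It is triangular: the equation for marker $i$ involves only markers $i$ and $i-1$.

**No marker slows down early.** We claim that

$$(s_i(t),p_i(t))=(t,Y_t)\qquad\text{for }t\le t_i.\tag{7}$$

For $i=1$ this follows from (6). Suppose it holds for $i-1$. By uniqueness of solutions, it is enough to check that substituting $(t,Y_t)$ for marker $i$ gives $|D_i|\le\eta$ on $[0,t_i)$.

Before $t_{i-1}$ the two markers coincide, so $D_i=0$. On $[t_{i-1},t_i)$ the function $g$ is constant. If $i\ge3$, both markers move from $(t_{i-1},Y_{t_{i-1}})$ along the line of slope $g$, possibly at different speeds, so again $D_i=0$. If $i=2$, then $D_2=(s_1-t_1)g$. In this case either $|g|<\eta$, giving $|D_2|\le\eta$, or $\theta_1=0$ throughout the interval, giving $s_1=t_1$. This proves (7).

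**Markers stay near the graph.** The lag $t-s_i(t)=\int_0^t(1-\theta_i)$ is nondecreasing. Let $\tau_i$ be the first time it reaches $2\eta$, with $\tau_i=1$ if it never does. Marker $i$ is stationary after $\tau_i$. By this definition and (7),

$$\int_0^{\tau_i}(1-\theta_i)\le2\eta,\qquad\tau_i\ge t_i.\tag{8}$$

Since $\theta_1|g|\le\eta$, equation (8) gives $Y=O(\eta)$ on $[0,\tau_1]$. Using this for $p_1$, and (8) for the other coordinates, we obtain for all $i$ and $t$ that

$$(s_i(t),p_i(t))=(t\wedge\tau_i,\,Y_{t\wedge\tau_i})+O(\eta).\tag{9}$$

**The graph is almost straight between markers.** Fix $(t,X)\in S$, so that $t<t_{k+1}$. Put $e_0=0$, $e_{k+1}=t$, and $e_i=t\wedge\tau_i$ for $1\le i\le k$. These times need not be ordered. We claim that whenever $e_{i-1}<e_i$, the path $Y$ is within $O(\sqrt\eta)$ of its chord on $[e_{i-1},e_i]$.

For $i=1$ this holds because $Y=O(\eta)$ there. For $i=k+1$, equation (8) places the interval inside $[t_k,t_{k+1})$, where $Y$ is affine. In particular, whether or not $e_k<t$,

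$$Y_t=Y_{e_k}+(t-e_k)g_t.\tag{10}$$

For $2\le i\le k$, write $[a,b]=[e_{i-1},e_i]$. Then $a=\tau_{i-1}$ and $b\le\tau_i$. By (9), for $r\in[a,b]$,

$$\Delta_r:=(r-a)g_r-(Y_r-Y_a)=-D_i(r)+O(\eta).$$

Hence $\theta_i|\Delta|=O(\eta)$. As $\Delta$ is bounded, (8) then gives $\int_a^b|\Delta|=O(\eta)$.

The secant slope $\Sigma_r=(Y_r-Y_a)/(r-a)$ is bounded, and has derivative $\Delta_r/(r-a)^2$ almost everywhere. The distance from $Y_r$ to the chord is therefore

$$(r-a)|\Sigma_r-\Sigma_b|=O\Big(\min\Big\{r-a,\frac\eta{r-a}\Big\}\Big)=O(\sqrt\eta).$$

**Comparing two readings.** Suppose that $(t,X)$ and $(\tilde t,\tilde X)$ have readings within $\eta$. Then $|X_0-\tilde X_0|\le\eta$. By (9) and (10),

$$(e_i,Y_{e_i})=(\tilde e_i,\tilde Y_{\tilde e_i})+O(\eta),\qquad0\le i\le k+1.\tag{11}$$

Given $r\in[0,t]$, take the least $i\ge1$ with $e_i\ge r$. Then $r=(1-\lambda)e_{i-1}+\lambda e_i$ for some $\lambda\in[0,1]$. Put $\tilde r=(1-\lambda)\tilde e_{i-1}+\lambda\tilde e_i$, so that $\tilde r=r+O(\eta)$. We have

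$$Y_r=(1-\lambda)Y_{e_{i-1}}+\lambda Y_{e_i}+O(\sqrt\eta),\qquad\tilde Y_{\tilde r}=(1-\lambda)\tilde Y_{\tilde e_{i-1}}+\lambda\tilde Y_{\tilde e_i}+O(\sqrt\eta).$$

These follow from the chord estimate, except for the second when $\tilde e_{i-1}>\tilde e_i$. In that case (11) forces $\tilde e_{i-1}-\tilde e_i=O(\eta)$, and the Lipschitz bound on $\tilde Y$ suffices.

Combining these with (11) gives $|Y_r-\tilde Y_r|=O(\sqrt\eta)$. Taking $\eta$ small and $\delta=\eta$ completes the proof. ∎

Next we continue the observed part of a spline as though its last interior knot were at the present time. For $0\le t<r\le1$ let

$$\kappa(t,r)=\frac{(r-t)^2}2-\frac{(r-t)^3}{6(1-t)},\qquad\psi_t(r)=\frac{\kappa(t,r)}{1-t},$$

and put $\psi_t(r)=0$ for $r\le t$. Since $0\le\psi_t(r)\le\max(r-t,0)/2$, the map $t\mapsto\psi_t(r)$ is continuous on $[0,1]$. Define

$$X^{[t]}_r=\begin{cases}X_r&r\le t,\\ X_t+(r-t)X'_t+\kappa(t,r)X''_t&r>t.\end{cases}$$

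**Lemma C.5.** *For $X\in\mathcal K$ we have $X^{[1]}=X$, $X^{[0]}_r=X_0+rX'_0$, and*

$$X^{[t]}_r=X^{[0]}_r+\int_0^t\psi_s(r)\,q_s\,\mathrm ds.$$

*Proof.* The first two statements follow from the definition and $X''_0=0$. For $t<r$ we have $\partial_t\kappa=-(r-t)+\psi_t(r)$. Hence, almost everywhere,

$$\partial_tX^{[t]}_r=\kappa(t,r)X'''_t+\psi_t(r)X''_t=\psi_t(r)q_t.$$

The map $t\mapsto X^{[t]}_r$ is continuous at $t=r$ and constant thereafter. ∎

**Theorem C.6.** *For every $F\in C(\overline K;\mathbb R^u)$ we have $\operatorname{err}_{m+u}(F;\mathcal K)=0$.*

*Proof.* By the Stone–Weierstrass theorem we may assume that $F(X)=P(X_{r_1},\dots,X_{r_d})$ for a polynomial $P$. Then $F$ is defined on all continuous paths. Lemma C.5 and the chain rule give

$$F(X)=F(X^{[0]})+\int_0^1\Gamma(t,X)\,q_t\,\mathrm dt,\qquad\Gamma(t,X)=\sum_{i=1}^d\psi_t(r_i)\,\partial_iP\big(X^{[t]}_{r_1},\dots,X^{[t]}_{r_d}\big).\tag{12}$$

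Here $\partial_iP\in\mathbb R^{u\times v}$ is the derivative in the $i$-th argument. The paths $X^{[t]}$ are uniformly bounded, so $\Gamma$ is a uniformly continuous function of $(t,X^{[t]})$.

Fix $\varepsilon>0$. By Lemma C.3 or C.4, take a jet system of memory $m$ that stores $X_0$ and records $\mathcal K$ to an accuracy $\varepsilon'$, to be chosen below. We may assume that the corresponding $\delta$ is at most $\varepsilon'$.

Suppose that $(t,X),(\tilde t,\tilde X)\in S$ have readings within $\delta$. As $\tilde X'$ and $\tilde X''$ are uniformly Lipschitz, both $X'_t-\tilde X'_t$ and $X''_t-\tilde X''_t$ are $O(\varepsilon')$. Lemma C.1 applied to $X-\tilde X$ gives $\sup_{[0,t]}|X-\tilde X|=O(\varepsilon')$, and so $\|X^{[t]}-\tilde X^{[t]}\|=O(\varepsilon')$. By Lemma C.5, also $\|\tilde X^{[t]}-\tilde X^{[\tilde t]}\|=O(\varepsilon')$.

None of these constants depends on the jet system. We may therefore choose $\varepsilon'$ so that $|\Gamma(t,X)-\Gamma(\tilde t,\tilde X)|\le2\varepsilon$ for all such pairs. Lemma A.2 now provides a smooth $\widehat\Gamma$ with

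$$|\widehat\Gamma(t,y_t,J_t)-\Gamma(t,X)|\le\varepsilon\qquad\text{on }S.$$

Let $\beta\ge0$ be smooth with integral one over $[0,1]$, and consider

$$\int_0^1\beta(t)\,F\big(r\mapsto X_0+rX'_t\big)\,\mathrm dt+\int_0^1\widehat\Gamma(t,y_t,J_t)\,q_t\,\mathrm dt.\tag{13}$$

This is an output of the jet system, because $X_0$ is part of $y_t$. If $\beta$ is supported close enough to zero, the first term is within $\varepsilon$ of $F(X^{[0]})$ for all $X\in\mathcal K$. The second is within $O(\varepsilon)$ of the integral in (12), because $q_t=0$ whenever $(t,X)\notin S$, by (6).

Thus (13) is within $O(\varepsilon)$ of $F$ on $\mathcal K$, and Theorem B.2 completes the proof. ∎

## D The matching lower bound

We construct series in which the early part carries a vector $a$ and the late part asks a question about it.

**Definition D.1.** An *$m$-dimensional test family* is a family of distinct $C^1$ paths $X^{a,j}$, indexed by $a\in[-1,1]^m$ and $j\in\{0,\dots,m\}$, together with a time $s\in[0,1)$, such that:

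1. each map $a\mapsto X^{a,j}$ is continuous into $C^1$;
2. the restriction of $X^{a,j}$ to $[0,s]$ does not depend on $j$;
3. the derivative of $X^{a,j}$ on $[s,1]$ does not depend on $a$.

Its *test function* is given by $F(X^{a,0})=|a|$ and, for $j\ge1$, by $F(X^{a,j})=a^j$, the $j$-th coordinate of $a$.

**Lemma D.2.** *Let $w\le m$, let $f$ be Lipschitz, $\zeta$ continuous and $\ell$ linear and scalar. Then $|\ell(z_1)-F|\ge1/4$ at some member of any $m$-dimensional test family.*

*Proof.* Suppose that the error is below $1/4$ at every member. Let $z(a)$ be the state at time $s$, which does not depend on $j$. Let $\Phi_j$ be the flow from $s$ to $1$, which does not depend on $a$. The output at $X^{a,j}$ is $\ell(\Phi_j(z(a)))$.

Put $p=\Phi_0\circ z$, a continuous map. If $p(a)=p(\tilde a)$ then $z(a)=z(\tilde a)$, so the outputs agree for every $j$. Therefore

$$p(a)=p(\tilde a)\quad\Longrightarrow\quad|a-\tilde a|<1/2.\tag{14}$$

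Let $a_*$ minimise $\ell\circ p$. Then

$$|a_*|<\ell(p(a_*))+\tfrac14\le\ell(p(0))+\tfrac14<\tfrac12.$$

Also $\ell\ne0$, since $\ell(p(a))>3/4$ when $|a|=1$. Regard $\mathbb R^w$ as a subspace of $\mathbb R^m$, and extend $\ell$ linearly. For $|\theta|=1/2$ and $\lambda\in[0,1]$, set

$$\Theta_\lambda(\theta)=p(a_*+\theta)-p(a_*-\lambda\theta).$$

This never vanishes, by (14), and $\Theta_1$ is odd. On the other hand $\ell\circ\Theta_0\ge0$. So the straight-line homotopy from $\Theta_0$ to a fixed vector on which $\ell$ is positive avoids zero. Thus $\Theta_1$ is homotopic to a constant in $\mathbb R^m\setminus\{0\}$, contradicting the Borsuk–Ulam theorem. ∎

**Theorem D.3 (Exact hidden size).** *Let $v\ge1$, $n\ge2$ and $C>0$, and let $\mathcal K$ be $K_n$ or $K_\pi$. Then $w$ is universal on $\mathcal K$ if and only if $w\ge m(\mathcal K)+1$. Moreover there is $F\in C(\overline K;[-1,1])$ such that $\operatorname{err}_w(F;\mathcal K)\ge1/4$ for all $w\le m(\mathcal K)$.*

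*Proof.* Sufficiency is Theorem C.6.

For the rest it is enough to find an $m$-dimensional test family in $\mathcal K$. Such a family is a continuous injective image of a compact space, so its test function is continuous on a compact subset of $\overline K$. Tietze's theorem extends it to $\overline K$, and Lemma D.2 applies.

We specify each path by $X_0$, by the condition $X'_s=0$, and by the values of the piecewise linear function $X''$ at the knots. If the first and last of these values vanish, the path is the natural cubic spline through its own values at the knots. Let $\mathbf 1=(1,\dots,1)\in\mathbb R^v$ and $\rho>0$.

**The case $n=2$.** Use the grid $\pi$, or any grid if $\mathcal K=K_2$. Take $s=0$ and $X_0=\rho a$, and give $X''$ the knot values $0,\ \rho j\mathbf 1,\ 0$.

**A fixed grid, $n\ge3$.** Write $a=(a_0,\dots,a_{n-3})$ with $a_i\in[-1,1]^v$. Take $s=t_{n-2}$ and $X_0=\rho a_0$, and give $X''$ the knot values

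$$0,\ \rho a_1,\ \dots,\ \rho a_{n-3},\ 0,\ \rho j\mathbf 1,\ 0.$$

**Irregular sampling, $n\ge3$.** Write $a=(a_0,\dots,a_{n-3},b_1,\dots,b_{n-2})$ with $a_i\in[-1,1]^v$ and $b_i\in[-1,1]$. Take

$$t_i=\frac{i+b_i/4}n\quad(1\le i\le n-2),\qquad s=\frac{n-1}n,\qquad t_{n-1}=s+\frac j{2mn}.$$

All gaps are at least $1/(2n)$. Take $X_0=\rho a_0$, $X''_0=X''_1=0$, and

$$X''_{t_i}=\rho\big((-1)^{n-i}\mathbf 1+a_i/2\big)\quad(1\le i\le n-3),\qquad X''_{t_{n-2}}=X''_{t_{n-1}}=\rho\mathbf 1.$$

Each coordinate of $X'''$ is nonzero with alternating sign on the first $n-2$ pieces, zero on the next, and negative on the last. So $X'''$ jumps at every interior knot, and the path determines its knots.

In all three cases the path determines $(a,j)$, and depends continuously on $a$ in $C^1$. The function $X''$ is independent of $j$ on $[0,s]$ and independent of $a$ on $[s,1]$. Since $X'_s=0$ and $X_0$ does not depend on $j$, conditions 2 and 3 of Definition D.1 hold. Finally $\|X\|=O(\rho)$ and the gaps are bounded below, so (1) holds for small $\rho$. ∎

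## E Series of unbounded length

For $N\ge1$ define

$$\Lambda X=\big(X'_0,\ X'_1,\ X_{1/(2N)},\ X_{3/(2N)},\ \dots,\ X_{(2N-1)/(2N)}\big)\in\mathbb R^{v(N+2)}.$$

We include a proof of the following classical comparison.

**Lemma E.1.** *If $D''$ is $M$-Lipschitz and $\Lambda D=0$, then $\|D\|\le M/(24N^3)$.*

*Proof.* We may assume that $D$ is scalar and $M=24N^3$. Define the Euler spline by

$$\mathcal E_{(i+\theta)/N}=(-1)^i(1-6\theta^2+4\theta^3),\qquad0\le i<N,\quad\theta\in[0,1].$$

It is $C^2$, and satisfies $\|\mathcal E\|=1$ and $\Lambda\mathcal E=0$. On each of the $N$ cells its third derivative is $\pm24N^3$.

Suppose that $|D_r|>1$. Put $\lambda=\mathcal E_r/D_r$, so that $|\lambda|<1$, and let $U=\mathcal E-\lambda D$. Then $U$ vanishes at $r$ and at the $N$ cell midpoints, which differ from $r$. By Rolle's theorem $U'$ has at least $N$ zeros in $(0,1)$, and it also vanishes at both endpoints. Hence $U''$ has at least $N+1$ zeros. But $U''$ is strictly monotone on each of the $N$ closed cells, a contradiction. ∎

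For $F\in C(\overline K;\mathbb R^u)$ let

$$\omega_F(r)=\max\{|F(X)-F(\tilde X)|:X,\tilde X\in\overline K,\ \|X-\tilde X\|\le r\}.$$

Let $E(w)$ be the supremum of $\operatorname{err}_w(F;K)$ over scalar $F$ that are $1$-Lipschitz in the uniform norm.

**Theorem E.2 (Sharp error at a given hidden size).**

1. *If $N\ge1$ and $w\ge v(N+2)+u$, then every $F\in C(\overline K;\mathbb R^u)$ satisfies*
$$\operatorname{err}_w(F;K)\le\tfrac12\,\omega_F(2C/N^3).$$
2. *For every $w\ge1$, with $L=\lfloor w/v\rfloor+4$,*
$$E(w)\ge C\big(L+4\lceil\log_2L\rceil\big)^{-3}.$$

*In particular no $w$ is universal on $K$. For $w\ge4v$ we have $E(w)\le C(\lfloor w/v\rfloor-3)^{-3}$, and*

$$\lim_{w\to\infty}(w/v)^3E(w)=C.$$

*Proof.* **The upper bound.** Fix $\varepsilon>0$. If $X,\tilde X\in\overline K$ and $\Lambda X=\Lambda\tilde X$, then Lemma E.1 with $M=48C$ gives $\|X-\tilde X\|\le2C/N^3$. As $\overline K$ is compact in $C^2$, there is $\delta>0$ such that

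$$|\Lambda X-\Lambda\tilde X|\le\delta\quad\Longrightarrow\quad|F(X)-F(\tilde X)|\le\omega_F(2C/N^3)+2\varepsilon.$$

Lemma A.2 provides a smooth compactly supported $\widehat F$ with $|\widehat F\circ\Lambda-F|\le\frac12\omega_F(2C/N^3)+\varepsilon$ on $\overline K$.

On $K$ the derivative $X'$ is uniformly bounded and uniformly Lipschitz. Each of the $N+2$ entries of $\Lambda X$ is therefore uniformly approximable by expressions

$$\alpha_iX_0+\int_0^1\beta_i(t)X'_t\,\mathrm dt,$$

where $\alpha_i\in\{0,1\}$ and $\beta_i$ is smooth and vanishes near $1$. For a value of $X$, take $\alpha_i=1$ and a smoothed indicator function. For an endpoint derivative, take $\alpha_i=0$ and a narrow bump of integral one close to that endpoint.

Hence there is a jet system of order one and memory $v(N+2)$ whose state, on some final interval, is constant and satisfies $|\widehat F(y)-\widehat F(\Lambda X)|\le\varepsilon$. Take $G(t,y,J)=\beta(t)\widehat F(y)$, with $\beta$ a smooth bump of integral one in that interval. Apply Theorem B.2 and let $\varepsilon\to0$.

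**The lower bound.** Put $d=\lceil\log_2L\rceil$, $n=L+4d$ and $s=L/n$. Fix $0<\rho<Cn^{-3}$, and use the grid $t_i=i/n$.

Let $V$ be the space of $\mathbb R^v$-valued combinations of the $L-3$ cubic B-splines on this grid that are supported in $[0,s]$. Then $\dim V=v(L-3)>w$. The elements of $V$ are natural cubic splines, so $\max_i|X_{t_i}|$ is a norm on $V$. Let $\mathbb S$ be its sphere of radius $\rho$.

The interval $[s,1]$ supports $d$ further B-splines $B_1,\dots,B_d$ with non-overlapping supports, which we scale to have maximum one. Since $vL\le L^v\le2^{vd}$, we may assign a different sign pattern $(\sigma_1,\dots,\sigma_d)\in(\{\pm1\}^v)^d$ to each pair $(i,c)\in\{1,\dots,L\}\times\{1,\dots,v\}$. Let $Z^{i,c}=\rho\sum_l\sigma_lB_l$ be the corresponding path.

For $X\in\mathbb S$ the path $X+Z^{i,c}$ lies in $K$, because its values at the knots are bounded by $\rho$. Define

$$F(X+Z^{i,c})=X^c_{t_i},$$

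the $c$-th coordinate of $X_{t_i}$. This function is $1$-Lipschitz. That is clear for two paths with the same pair $(i,c)$. Paths with different pairs are at distance at least $2\rho$, whilst $|F|\le\rho$. By McShane's extension theorem, $F$ extends to a $1$-Lipschitz function on $\overline K$.

Take any model (2) with $w$ channels. Its state at time $s$ on the input $X+Z^{i,c}$ is a continuous function of $X$ alone. By the Borsuk–Ulam theorem, this state is the same for some pair $X,-X\in\mathbb S$. Choose $(i,c)$ with $|X^c_{t_i}|=\rho$. The inputs $\pm X+Z^{i,c}$ coincide on $[s,1]$, so they produce the same output, whilst their targets differ by $2\rho$. Thus $\operatorname{err}_w(F;K)\ge\rho$. Letting $\rho\uparrow Cn^{-3}$ proves part 2.

Finally, for $w\ge4v$, part 1 with $u=1$ and $N=\lfloor w/v\rfloor-3$ gives the stated upper bound on $E(w)$. Together with part 2, this gives the limit. ∎
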